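# The Price of Interaction-Grounded Learning in Arbitrary Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In Interaction-Grounded Learning (IGL), a learner maximizes a reward that it never sees, using feedback whose meaning is unknown. The existing multi-step guarantee, due to Zhang, Zhang, Luo and Mineiro (2026), is $\tilde O(T^{3/4})$ regret with polynomial dependence on the number of states. We remove the dependence on the state space and determine how much harder IGL is than reinforcement learning (RL) with observed rewards.

First, every RL algorithm can be run on ungrounded feedback in any episodic MDP with terminal rewards, under the same feedback assumptions. Its sample complexity grows by a factor $O(D)$, where $D$ is logarithmic in the sizes of the function classes and does not depend on the states, the horizon or the accuracy. This factor is optimal up to a constant. Second, regret $R(\cdot)$ with rewards becomes $\min_n\{Dn+TR(n)/n\}$ without them, and this law is tight up to logarithms for every rate $R$. In particular, $\sqrt T$ becomes $T^{2/3}$. Third, the loss in the exponent disappears under coverability. There, grounding costs only an additive term of order $\sqrt T$, for which we also prove a matching lower bound.

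## 1 Introduction

An assistant that talks with a user is rarely told how well it did. It sees a reaction, and the same reaction can mean different things for different users and after different conversations. Interaction-Grounded Learning (Xie et al., 2021) models this situation by a latent reward that generates the observed feedback through an unknown mechanism.

Zhang et al. (2026) took IGL from bandits to contextual Markov Decision Processes (MDPs), with multi-turn language models as the intended application. Their algorithm learns a homing policy for each terminal state, fits a decoder at each reachable one, and then optimizes the decoded reward. This requires a small state space. In a dialogue the state is the whole history, and their dialogue experiment accordingly replaces homing by random exploration.

With observed rewards, large state spaces are the subject of an extensive theory. It is not clear that this theory carries over. An algorithm that explores keeps reaching states where its decoder is untested, and one wrongly decoded reward may derail it. We therefore ask:

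> *Is every sequential problem that can be learned from rewards also learnable from ungrounded feedback, and at what price?*

### 1.1 Our Contribution

The answer is yes, and we determine the price. Let $\mathcal F$ and $\Phi$ be the reward and decoder classes, and let $K$ be the number of actions. Under the identifiability condition of Zhang et al. (2026) with constant margins, our bounds involve $D=O(K\log(|\mathcal F||\Phi|))$. We also treat an alternative condition, a known action with zero reward, for which $D=6\log|\Phi|$ however many actions there are.

| With rewards | With ungrounded feedback | Upper bound | Lower bound |
|---|---|---|---|
| $n$ episodes | $\Theta(Dn)$ episodes | Theorem 4.1 | Theorem 5.1 |
| regret $R(\cdot)$ | $\tilde\Theta(\min_n\{Dn+TR(n)/n\})$ | Theorem 4.2 | Theorem 5.2 |
| regret $\sqrt T$ | $\tilde\Theta(D^{1/3}T^{2/3})$ | Theorem 4.2 | Theorem 5.2 |
| optimistic planning, coverability $C$ | additional $\tilde\Theta(\sqrt{C(D+\log\lvert\mathcal F\rvert)T})$ | Theorem 6.4 | Theorem 5.3 |

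The first three rows come from a black-box reduction. It assumes nothing about the dynamics and no robustness of the RL algorithm. It also has an efficient implementation through an online regression oracle, with a larger $D$. The lower bounds hold against all learners, not only reductions.

The last row needs a new algorithm. It tests the decoder where the optimistic reward model departs from a running median, and it limits the influence of each decoded reward according to the probability of such a test. This gives $\tilde O(\sqrt T)$ regret with general function approximation (Corollary 6.5). The model of Zhang et al. (2026) is a special case. So is its extension to context-dependent dynamics, which they leave open.

### 1.2 Related Works

**Interaction-Grounded Learning.** Xie et al. (2021, 2022) study one-step IGL with feedback that does not depend on the context given the reward and the action. Maghakian et al. (2023) introduce personalized feedback and decode it by inverse kinematics. Zhang et al. (2024) prove $\tilde O(T^{2/3})$ regret for that setting. Our use of the posterior over actions comes from these two papers and from Zhang et al. (2026). We know of no earlier guarantee for multi-step IGL that is free of the number of states.

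**Reductions and Unreliable Rewards.** The closest reduction is that of Wang, Liu and Jin (2023), from preference feedback to rewards. It uses a known link function and a reward class of bounded eluder dimension. We assume neither. Everitt et al. (2017) study corrupted reward channels. Krueger et al. (2020) and Lee and Kosorok (2026) let the learner pay to see the true outcome, which is never possible in IGL. Protecting an algorithm from corruptions by subsampling is due to Lykouris et al. (2018), and querying at random times is standard in label-efficient prediction (Cesa-Bianchi et al., 2005).

**Function Approximation and Robust Estimation.** Our planner in Corollary 6.5 is GOLF (Jin et al., 2021). Coverability, and the potential argument that Lemma 6.3 extends, are due to Xie et al. (2023). Our median update adapts the density updates of Paes Leme et al. (2022). Limiting the influence of individual samples appears in corruption-robust bandits (He et al., 2022). The decoders use fractional likelihoods (T. Zhang, 2006) and the principle behind learning from positive and unlabeled data (Liu et al., 2002).

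## 2 Preliminaries

**Learning Protocol.** An environment has countable state sets $\mathcal S_1,\dots,\mathcal S_H$, actions $[K]=\{1,\dots,K\}$ and an unknown transition kernel. In each episode, $s_1$ is drawn from a fixed unknown distribution and the learner generates a trajectory $(s_1,a_1,\dots,s_H,a_H)$. A reward $r\sim\mathrm{Bernoulli}(f^\star(s_H,a_H))$ is then drawn and hidden. The learner sees only feedback $y$ from a countable set $\mathcal Y$.

We treat the context as part of every state, so the dynamics may depend on it. A state may also record the entire history, so the Markov property is no restriction.

**Feedback Structure and Realizability.** These are as in Zhang et al. (2026), except that $\Phi$ need not be a product over states.

**Assumption 2.1.** The feedback $y$ is drawn from a fixed unknown distribution that depends only on $(s_H,r)$.

**Assumption 2.2.** The learner knows finite classes $\mathcal F\subseteq[0,1]^{\mathcal S_H\times[K]}$ and $\Phi\subseteq\{0,1\}^{\mathcal S_H\times\mathcal Y}$, with $|\Phi|\ge2$. We have $f^\star\in\mathcal F$, and some $\phi^\star\in\Phi$ satisfies $\phi^\star(s_H,y)=r$ almost surely.

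**Identifiability.** Some prior knowledge must distinguish success from failure.

**Assumption 2.3.** One of the following holds, and the learner knows which.

(a) *Sparse rewards.* There are known $M\in(0,K/2)$, $\theta\in(0,1)$ and $c\in[0,1]$ with $\sigma:=\theta(K-M)/M>1$. Each $s\in\mathcal S_H$ is either *heterogeneous*, meaning $\sum_af^\star(s,a)\le M$ and $\max_af^\star(s,a)\ge\theta$, or *homogeneous*, meaning $f^\star(s,\cdot)\equiv c$.

(b) *Null action.* There is a known action $a_0$ with $f^\star(s,a_0)=0$ for all $s\in\mathcal S_H$.

Condition (a) is that of Zhang et al. (2026). Its two types of state are mutually exclusive, since $\theta>M/K$. Condition (b) suits final actions that are entire responses, with $a_0$ a refusal to answer. We define

$$
\begin{aligned}
&\text{under (a):}&&\lambda=\theta(1-1/\sigma),\quad \Gamma=16K/\lambda^2,\quad D=\Gamma\log(|\mathcal F||\Phi|);\\
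&\text{under (b):}&&\Gamma=6,\quad D=\Gamma\log|\Phi|.
\end{aligned}
$$

Assumptions 2.1–2.3 are in force throughout.

**Goal.** Let $V(\pi)$ be the expected reward of a policy $\pi$ and let $V^\star=\max_\pi V(\pi)$. Over $T\ge3$ episodes, the regret is

$$\mathrm{Reg}=TV^\star-\mathbb E\sum_{t=1}^Tf^\star(s_{t,H},a_{t,H}).$$

An *RL algorithm* observes trajectories and rewards. An *IGL learner* observes trajectories and feedback.

**Other Notations.** We write $u=(s,a)$ for a terminal state-action pair. The law of $(s_h,a_h)$ under $\pi$ is $\nu_h^\pi$, and $\nu^\pi=\nu_H^\pi$. Logarithms are natural unless a base is shown. The symbols $O$ and $\Omega$ hide absolute constants.

## 3 Reward Decoder Learning

In a large state space we cannot hope for a decoder that is accurate everywhere. We build an online decoder whose total error is bounded along any sequence of states. Proofs are in Appendix A.

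### 3.1 Step 1: Probes and Scores

Suppose the learner has reached a terminal state $s$ and intends to play $a$. A *probe at $u=(s,a)$* spends the episode on testing a finite set $\mathcal G$ of hypotheses. Each $g\in\mathcal G$ has a decoder $\ell_g(s,y)\in[0,1]$ and receives a score $L_g\ge0$ from the probe.

Under (a), $\mathcal G$ consists of the pairs $g=(f,\phi)\in\mathcal F\times\Phi$ for which $f$ satisfies (a). If $s$ is homogeneous for $f$, let $\ell_g(s,y)=c$ and let $p_g(\cdot\mid s,y)$ be uniform on $[K]$. Otherwise let $\ell_g(s,y)=\phi(s,y)$ and

$$p_g(b\mid s,y)\propto\begin{cases}f(s,b)&\text{if }\phi(s,y)=1,\\1-f(s,b)&\text{if }\phi(s,y)=0.\end{cases}$$

The probe plays a uniformly random action $b$ and sets $L_g=\sqrt{p_g(b\mid s,y)}$.

Under (b), $\mathcal G=\Phi$ and $\ell_\phi=\phi$. The probe tosses a fair coin. On heads it plays $a$ and sets $L_\phi=1+\phi(s,y)/2$. On tails it plays $a_0$ and sets $L_\phi=1-\phi(s,y)$.

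Let $g^\star$ be the true hypothesis and let $\ell^\star=\ell_{g^\star}$. The error of $g$ when the intended action is actually played is

$$e_g(u)=\Pr[\ell_g(s,y)\ne\ell^\star(s,y)\mid s,a].$$

**Lemma 3.1.** For all $u=(s,a)$ we have $\mathbb E[\ell^\star(s,y)\mid s,a]=f^\star(u)$. In a probe at $u$, $L_{g^\star}>0$ almost surely, and every $g\in\mathcal G$ satisfies

$$\mathbb E[L_g/L_{g^\star}]\le1-e_g(u)/\Gamma.$$

### 3.2 Step 2: Online Aggregation

Let $\rho_t$ be the distribution on $\mathcal G$ proportional to the product of the scores received before episode $t$. To decode in episode $t$, draw $g\sim\rho_t$ and output $\ell_g(s,y)$. Let $e_t(u)=\sum_g\rho_t(g)e_g(u)$ be the resulting error probability.

**Lemma 3.2.** Let the pairs $u_t$ be chosen in any adaptive way. Suppose that episode $t$ is a probe with a probability $q_t$ determined by the past and $u_t$. Then

$$\mathbb E\exp\Big(\frac1\Gamma\sum_tq_te_t(u_t)\Big)\le|\mathcal G|.$$

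In particular,

$$\mathbb E\sum_{t\text{ a probe}}e_t(u_t)\le D.\tag{1}$$

Section 4 uses only (1), which can be obtained without enumerating $\mathcal G$.

**Lemma 3.3.** Under (a), suppose an online regression oracle predicts the indicator vector of $b$ from $(s,y)$, with squared-loss regret at most $\mathrm{Reg}_{\rm Sq}$ against $\{p_g\}_{g\in\mathcal G}$, where $\mathrm{Reg}_{\rm Sq}\ge1$. Then a decoder that makes one oracle call per episode satisfies (1) with $D$ replaced by $4K^3\mathrm{Reg}_{\rm Sq}/\lambda^2$.

## 4 A Black-Box Reduction to Reinforcement Learning

The bound (1) does not grow with the number of policies tried. We can therefore leave exploration to an RL algorithm and follow it with probes. Proofs are in Appendix B.

> **Algorithm 1: Simulating rewards**
>
> Input: an RL algorithm $\mathsf A$ and positive integers $n,m$. Start an online decoder. For $i=1,\dots,n$:
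>
> 1. Obtain the next policy $\pi_i$ from $\mathsf A$, and draw $J_i$ uniformly from $[m]$.
> 2. Run $m$ episodes of $\pi_i$, each ending in a probe. Save the decoder as it stands just before the $J_i$-th probe.
> 3. Run one ordinary episode of $\pi_i$ and decode it with the saved decoder, obtaining $\hat r$.
> 4. Give $\mathsf A$ this trajectory and a reward drawn from $\mathrm{Bernoulli}(\hat r)$.

**Theorem 4.1.** For every environment, every $\mathsf A$ and every $n$, the transcript and output of $\mathsf A$ in Algorithm 1 are within total variation distance $D/m$ of those in a run with true rewards.

Consequently, if $\mathsf A$ finds an $\varepsilon$-optimal policy with probability at least $7/8$ in $n$ episodes, then an IGL learner finds one with probability at least $3/4$ in $(\lceil8D\rceil+1)n$ episodes.

The distance $D/m$ covers the whole run, however long it is. This is why $\mathsf A$ needs no robustness.

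To bound regret, we run Algorithm 1 logarithmically many times and let a bandit algorithm choose among the resulting policies. Define

$$\Psi_R(T,D)=\min_{n\in\mathbb N}\Big\{Dn+\frac{TR(n)}n\Big\}.$$

**Theorem 4.2.** Suppose that for each $n$ some RL algorithm has $n$-episode regret at most $R(n)$ on every environment of a class, where $R(n)\ge1$. Then there is an IGL learner that satisfies, on every environment of the class,

$$\mathrm{Reg}=O\big(\Psi_R(T,D)\log T\big).$$

Sublinear regret with rewards thus always implies sublinear regret without them. For $R(n)=n^\alpha$ with $\alpha\in[0,1]$, and $D\le T$,

$$\Psi_R(T,D)=\Theta\Big(D^{\frac{1-\alpha}{2-\alpha}}\,T^{\frac1{2-\alpha}}\Big).$$

With the decoder of Lemma 3.3, the learner is oracle-efficient whenever $\mathsf A$ is.

## 5 Lower Bounds

Algorithm 1 withholds almost all episodes from $\mathsf A$, and Theorem 4.2 separates exploration from exploitation. We now show that neither loses more than logarithmic factors in the worst case. Proofs are in Appendix C.

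**Theorem 5.1 (Sample complexity).** For all integers $K\ge5$, $n\ge4$ and $d\ge1$, there are an $\varepsilon>0$ and a class of environments with $H=2$ such that:

- condition (a) holds with $\theta=0.9$ and $\sigma\ge1.35$, and $\log(|\mathcal F||\Phi|)=O(d+\log K)$;
- an RL algorithm finds an optimal policy with probability at least $7/8$ in $9n$ episodes;
- any IGL learner that finds an $\varepsilon$-optimal policy with probability at least $3/4$ in every environment needs more than $nKd/64$ episodes.

For $d\ge\log K$ we have $D=O(Kd)$, so Theorem 4.1 is tight up to a constant.

Call $R$ a *rate* if $R(1)=1$, $R(n)$ is nondecreasing and $R(n)/n$ is nonincreasing. The classes in the next two theorems have $K=3$, known dynamics and $\log(|\mathcal F||\Phi|)=O(d+\log T)$. They satisfy both (b) and (a), the latter with constant $\lambda$. Hence $D=O(d)$ when $d\ge\log T$.

**Theorem 5.2 (Regret).** For every rate $R$ and all integers $T\ge3$ and $1\le d\le T$, there is such a class on which:

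- one RL algorithm has regret at most $R(t)$ at every time $t$;
- every IGL learner has $\mathrm{Reg}=\Omega(\Psi_R(T,d)/\log T)$ in some environment.

For a policy class $\Pi$, let

$$C_h=\sum_{s,a}\sup_{\pi\in\Pi}\nu_h^\pi(s,a).$$

Then $C_{\rm cov}=\max_hC_h$ is the coverability coefficient of Xie et al. (2023).

**Theorem 5.3 (Coverability).** For all $C\ge6$ and integers $d\ge1$ and $T\ge Cd$, there is such a class with $C_H\le C$ for the class of all policies, on which:

- an RL algorithm has regret $O(C\log T)$;
- every IGL learner has $\mathrm{Reg}\ge\sqrt{CdT}/384$ in some environment.

Both regret bounds use one construction. A single terminal state is better than all the others, and every policy reaches it occasionally. An RL algorithm notices this state at almost no cost while playing the best final action. Under that action, however, the feedback has the same distribution at every state. An IGL learner can find the good state only by deliberately failing about $d$ times at a constant fraction of all states.

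## 6 Online Policy Learning under Coverability

In the instances that force $T^{2/3}$ regret, the coverability grows with $T$. We now show that it has to. Proofs are in Appendix D.

Probing at a fixed rate $\mu$ costs $\mu T$ and leaves about $D/\mu$ wrong labels. Widening a least-squares confidence set by this amount gives a bound of order $\mu T+\sqrt{C_HTD/\mu}$, which is again $T^{2/3}$. We will let the probing rate depend on the state.

We first separate the learning of the dynamics. In episode $t$, an *optimistic planner* receives a nonempty set $\mathcal F_t\subseteq\mathcal F$ determined by the past. It returns $f_t\in\mathcal F_t$ and $\pi_t\in\Pi$, and then observes a trajectory of $\pi_t$ up to $s_H$. Write $\nu_t=\nu^{\pi_t}$. The planner has *bound* $R_{\rm plan}\ge0$ if, with probability at least $1-1/T$,

$$f^\star\in\mathcal F_t\text{ for all }t\quad\Longrightarrow\quad\sum_{t=1}^T\big(V^\star-\mathbb E_{\nu_t}f_t\big)\le R_{\rm plan}.$$

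The planner uses neither rewards nor feedback. With known dynamics, maximizing $\mathbb E_{\nu^\pi}f$ over $f\in\mathcal F_t$ and all policies gives $R_{\rm plan}=0$.

Set

$$\iota=\log(10T|\mathcal F||\mathcal G|),\qquad\Lambda=\Gamma\iota,\qquad\mu=\sqrt{\Lambda/T}.$$

We assume $\mu\le1/2$, since Theorem 6.4 is trivial otherwise. Let $u_t$ be the terminal state and intended action of episode $t$. In an ordinary episode, set $o_t=1$ and let $\hat r_t$ be the output of the decoder $\rho_t$. In a probe, set $o_t=\hat r_t=0$.

### 6.1 Step 1: A Median Predictor

We keep a distribution $p_t$ on $\mathcal F$, starting from the uniform one. Let $\hat f_t(u)$ be the smallest median of $f(u)$ under $f\sim p_t$.

Let $\chi_t(f)=\operatorname{sign}(f(u_t)-\hat f_t(u_t))$ whenever this is nonzero. The remaining functions get a common value $\chi_t(f)\in[-1,1]$ chosen so that $\sum_fp_t(f)\chi_t(f)=0$. Such a value exists because neither side of a median has mass above $1/2$. The update

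$$p_{t+1}(f)=p_t(f)\Big(1+\mu\,o_t\,\chi_t(f)\big(\hat r_t-\hat f_t(u_t)\big)\Big)\tag{2}$$

then keeps $p_{t+1}$ a distribution.

### 6.2 Step 2: Targeted Probes and Clipped Tests

We probe with probability $w_t(u_t)/2$, where

$$w_t(u)=\max\{\mu,\ |f_t(u)-\hat f_t(u)|\}.$$

Thus we probe most where the planner relies on a reward that the median disputes.

The same quantity limits the influence of a decoded reward. Let $\psi_i(f,f')$ be $o_i$ times the projection of $f(u_i)-f'(u_i)$ onto $[-w_i(u_i),w_i(u_i)]$. Define

$$\mathcal F_t=\Big\{f\in\mathcal F:\ \sum_{i<t}\Big[\psi_i(f,f')\big(f(u_i)-\hat r_i\big)-\tfrac14\psi_i(f,f')^2\Big]\le6\Lambda\ \text{ for all }f'\in\mathcal F\Big\}.\tag{3}$$

A wrong label moves a test by at most twice the probability of probing in its episode. By Lemma 3.2, all wrong labels together move it by $O(\Lambda)$, even though there may be about $\sqrt T$ of them.

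> **Algorithm 2: IGL with targeted probes**
>
> For $t=1,\dots,T$:
>
> 1. Give the planner the set (3), or $\mathcal F$ if that set is empty. Receive $(f_t,\pi_t)$.
> 2. Run $\pi_t$ to the terminal state and draw its intended action, obtaining $u_t$.
> 3. With probability $w_t(u_t)/2$, probe at $u_t$ and update the decoder. Otherwise play the intended action and decode $\hat r_t$.
> 4. Update $p_t$ by (2).

### 6.3 Step 3: Regret Guarantee

The analysis rests on three lemmas. The first two hold on a common event of probability at least $1-1/T$.

**Lemma 6.1.** On this event, $\sum_t\mathbb E_{\nu_t}|\hat f_t-f^\star|\le34\sqrt{\Lambda T}$.

**Lemma 6.2.** On this event, for all $t$, we have $f^\star\in\mathcal F_t$, and every $f\in\mathcal F_t$ satisfies

$$\sum_{i<t}\mathbb E_{\nu_i}\big[\min\{w_i,|f-f^\star|\}^2\big]\le100\Lambda.$$

Lemma 6.2 controls the error only after truncation at past probing levels, which were chosen for other functions. Under coverability this is enough.

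**Lemma 6.3.** Let $\nu_1,\dots,\nu_T$ be distributions on a countable set with $\sum_u\max_t\nu_t(u)\le C$. Let $w_t,\Delta_t$ be functions into $[0,1]$, and let $B\ge1$. If $\sum_{i<t}\mathbb E_{\nu_i}[\min\{w_i,\Delta_t\}^2]\le B$ for all $t$, then

$$\sum_{t=1}^T\mathbb E_{\nu_t}\min\{w_t,\Delta_t\}\le4\sqrt{CBT}\log T.$$

**Theorem 6.4.** With any optimistic planner, Algorithm 2 guarantees

$$\mathrm{Reg}\le R_{\rm plan}+O\Big(\sqrt{C_H\,\Gamma\,T\log(T|\mathcal F||\Phi|)}\ \log T\Big).$$

The algorithm does not need to know $C_H$ or a covering distribution. By Theorem 5.3, the additive term is optimal up to logarithms under (b), and under (a) for constant $K$ and $\lambda$.

For unknown dynamics, let $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_H$, where $\mathcal Q_h\subseteq[0,1]^{\mathcal S_h\times[K]}$ is finite and $\mathcal Q_H=\mathcal F$. Write $(\mathcal TQ)(s,a)=\mathbb E[\max_{a'}Q(s',a')\mid s,a]$. Call $\mathcal Q$ *complete* if, for all $h<H$ and $Q\in\mathcal Q_{h+1}$, some member of $\mathcal Q_h$ is uniformly within $1/T$ of $\mathcal TQ$.

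**Corollary 6.5.** Let $\mathcal Q$ be complete, and let $C_{\rm cov}$ be the coverability of its greedy policies. There is an IGL learner with

$$\mathrm{Reg}=O\Big(\sqrt{C_{\rm cov}\,T\,\big(H^2\log(HT|\mathcal Q|)+\Gamma\log(T|\mathcal F||\Phi|)\big)}\ \log T\Big).$$

Up to logarithms, the first term is the bound of Xie et al. (2023) for observed rewards.

As an example, take a contextual MDP with i.i.d. contexts and $S$ states per context. A triple of context, state and action is never more likely than its context, so $C_{\rm cov}\le SK$. Suppose a finite class $\mathcal P$ of possibly context-dependent kernels contains one that is everywhere within total variation distance $1/T$ of the truth. Backing up $\mathcal F$ through all members of $\mathcal P$, layer by layer, gives a complete class with

$$\log|\mathcal Q|\le H\log|\mathcal F|+H^2\log|\mathcal P|.$$

For context-independent dynamics, a grid with $\log|\mathcal P|=O(S^2K\log(ST))$ suffices. In the model of Zhang et al. (2026) we therefore obtain $\tilde O(\sqrt T)$ regret, without their additional assumption that $\mathcal F$ contains a surrogate lower bound on $f^\star$.

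## 7 Conclusion and Future Works

Under the standard feedback assumptions, whatever can be learned from terminal rewards can be learned from ungrounded feedback. The sample complexity grows by a factor of order $D$. The regret exponent can rise from $\alpha$ to $1/(2-\alpha)$ and no further. With coverability and a complete value class, the exponent $1/2$ is preserved.

Some questions remain. Algorithm 2, like GOLF, is not computationally efficient. Under condition (a), we proved that the dependence on $K$ is optimal for sample complexity, but not for regret. We also did not treat adversarial contexts or feedback that determines the reward only approximately.

## Appendix A: Omitted Details in Section 3

### A.1 Proof of Lemma 3.1

At each state, either $\ell^\star=r$ almost surely, or the state is homogeneous and $\ell^\star=c=f^\star(u)$. This proves the first claim.

**Condition (a).** Let $P$ be the law of $y$ at $s$ under a uniform action. The feedback determines $r$, and given $r$ it is independent of the action. By Bayes' rule, $p^\star:=p_{g^\star}(\cdot\mid s,y)$ is therefore the posterior of the probe's action. In particular, $L_{g^\star}>0$ almost surely.

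Write $\mathsf H^2(p,p')=\sum_b(\sqrt{p(b)}-\sqrt{p'(b)})^2$. Then

$$\mathbb E\frac{L_g}{L_{g^\star}}=1-\tfrac12\mathbb E_P\mathsf H^2(p_g,p^\star),\qquad e_g(u)=\mathbb E_P\big[Kp^\star(a)\,\mathbf 1\{\ell_g\ne\ell^\star\}\big].$$

So it suffices to prove

$$\ell_g(s,y)\ne\ell^\star(s,y)\quad\Longrightarrow\quad\mathsf H^2(p_g,p^\star)\ge\frac{\lambda^2}8\max_bp^\star(b).\tag{4}$$

Consider three disjoint sets of distributions on $[K]$:

$$
\mathcal V_1=\Big\{\max_bp(b)\ge\frac{\sigma}{K-M}\Big\},\qquad
\mathcal V_0=\Big\{\max_bp(b)\le\frac1{K-M},\ \min_bp(b)\le\frac{1-\lambda}K\Big\},
$$

and $\mathcal V_{\rm hom}$, which contains only the uniform distribution.

Let $g=(f,\phi)$. If $s$ is homogeneous for $f$, then $p_g\in\mathcal V_{\rm hom}$. If it is heterogeneous and $\phi(s,y)=1$, then $\max p_g\ge\theta/M=\sigma/(K-M)$, so $p_g\in\mathcal V_1$. If it is heterogeneous and $\phi(s,y)=0$, then $\max p_g\le1/(K-M)$ and

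$$\min p_g\le\frac{1-\theta}{K-M}=\frac{(1-\theta)(1+\theta/\sigma)}K\le\frac{1-\lambda}K,$$

so $p_g\in\mathcal V_0$. The set containing $p_g$ thus determines $\ell_g$. Under the premise of (4), the two posteriors lie in different sets.

*Case 1: one of them lies in $\mathcal V_1$.* Let $v$ be its largest entry. Every entry of the other is at most $1/(K-M)\le v/\sigma$. Hence $\max p^\star\le v$ and

$$\mathsf H^2\ge v(1-\sigma^{-1/2})^2\ge v\lambda^2/4.$$

*Case 2: they lie in $\mathcal V_0$ and $\mathcal V_{\rm hom}$.* Then $\max p^\star\le2/K$ and

$$\mathsf H^2\ge(1-\sqrt{1-\lambda})^2/K\ge\lambda^2/(4K).$$

In both cases (4) follows.

**Condition (b).** Here $L_{\phi^\star}\ge1$ almost surely. Put $p=f^\star(u)$, $\alpha=\Pr[\phi=1\mid s,r=0]$ and $\beta=\Pr[\phi=0\mid s,r=1]$. Then $e_\phi(u)=(1-p)\alpha+p\beta$.

The expected score ratio is $1+(1-p)\alpha/2-p\beta/3$ on heads and $1-\alpha$ on tails. Their average is at most $1-\alpha/4-p\beta/6\le1-e_\phi(u)/6$. ∎

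### A.2 Proof of Lemma 3.2

Let

$$W_t=\sum_{g\in\mathcal G}\ \prod_{i\le t,\ i\text{ a probe}}\frac{L_{g,i}}{L_{g^\star,i}}.$$

Then $W_0=|\mathcal G|$, and the term of $g^\star$ gives $W_t\ge1$. By Lemma 3.1,

$$\mathbb E[W_t\mid\text{past},u_t]\le W_{t-1}\big(1-q_te_t(u_t)/\Gamma\big).$$

Hence $W_t\exp(\sum_{i\le t}q_ie_i(u_i)/\Gamma)$ is a supermartingale, which proves the first claim. Jensen's inequality gives $\mathbb E\sum_tq_te_t(u_t)\le\Gamma\log|\mathcal G|\le D$, which is (1). ∎

### A.3 Proof of Lemma 3.3

Train the oracle on the probes, and let $\hat p_t(s,y)$ be its prediction. Since $p^\star$ is the conditional mean of the oracle's target,

$$\mathbb E\sum_{t\text{ a probe}}\|\hat p_t(s_t,y_t)-p^\star(\cdot\mid s_t,y_t)\|_2^2\le\mathrm{Reg}_{\rm Sq}.$$

The decoder outputs $1$ if $\max\hat p_t\ge\theta/M-\lambda/(2K)$. Failing that, it outputs $0$ if $\min\hat p_t\le(1-\lambda/2)/K$, and $c$ otherwise.

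We have $(\sigma-1)/(K-M)\ge\lambda/K$. By the description of the three sets in Appendix A.1, the output therefore equals $\ell^\star$ whenever $\|\hat p_t-p^\star\|_\infty<\lambda/(2K)$. So the expected number of errors on probe feedback is at most $4K^2\mathrm{Reg}_{\rm Sq}/\lambda^2$. The error probability under a fixed action is at most $K$ times that under a uniform action. ∎

## Appendix B: Omitted Details in Section 4

### B.1 Proof of Theorem 4.1

Consider an *ideal run*, which follows Algorithm 1 but uses $\ell^\star(s,y)$ in place of $\hat r$ in line 4. Given the trajectory, the reward passed to $\mathsf A$ is then Bernoulli with mean $f^\star(s,a)$, by Lemma 3.1. The algorithm $\mathsf A$ sees neither the feedback nor the probes. Its view in the ideal run thus has exactly the law of a run with true rewards.

Couple the ideal and actual runs so that they agree until the first $i$ with $\hat r\ne\ell^\star$. It suffices to bound the probability that such an $i$ exists in the ideal run.

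Let $e_{i,j}$ be the error function of the decoder just before probe $j$ of block $i$. Let $u_{i,j}$ be the pair at which that probe is made. Given the preceding history, $u_{i,j}$ has law $\nu^{\pi_i}$. The ordinary episode of block $i$ draws a fresh pair from the same law, and $J_i$ is independent of the probes in that block. Therefore

$$\Pr[\hat r\ne\ell^\star\text{ in block }i]=\frac1m\sum_{j=1}^m\mathbb E\big[\mathbb E_{u\sim\nu^{\pi_i}}e_{i,j}(u)\big]=\frac1m\,\mathbb E\sum_{j=1}^me_{i,j}(u_{i,j}).$$

By (1), the sum over $i$ is at most $D/m$. The second claim follows by taking $m=\lceil8D\rceil$. ∎

### B.2 Proof of Theorem 4.2

Let $n$ attain $\Psi_R(T,D)$. Set $k=\lceil\log_2T\rceil$, $m=\lceil4D\rceil$ and $m'=\lceil\sqrt{DT}\rceil$. The learner has three phases. If the first two do not fit into $T$ episodes, the bound (5) below exceeds $T$ and holds trivially.

*Phase 1.* Run Algorithm 1 independently $k$ times. From run $j$, keep a uniformly random policy $\hat\pi_j$ among the $n$ that were played.

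With true rewards, its expected suboptimality would be at most $R(n)/n$. By Markov's inequality and Theorem 4.1, it is $4R(n)/n$-optimal with probability at least $1/2$. Some $\hat\pi_j$ is therefore $4R(n)/n$-optimal with probability at least $1-1/T$.

*Phase 2.* For each $j$, train a fresh decoder on $m'$ probes of $\hat\pi_j$, and keep its state just before a uniformly random probe. Let $\varepsilon_j$ be the error probability of this frozen decoder under $\hat\pi_j$. As in Appendix B.1, $\mathbb E\varepsilon_j\le D/m'$. The mean decoded reward of $\hat\pi_j$ is within $\varepsilon_j$ of $V(\hat\pi_j)$.

*Phase 3.* Run Exp3 on the $k$ policies, using their frozen decoders. For $k$ arms with rewards in $[0,1]$ and at most $T$ rounds, Exp3 has pseudo-regret at most $\sqrt{2Tk\log k}$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Passing from decoded to true rewards adds at most $2T\sum_j\varepsilon_j$.

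Altogether,

$$\mathrm{Reg}\le kn(m+1)+km'+\frac{4TR(n)}n+1+\sqrt{2Tk\log k}+\frac{2TkD}{m'}.\tag{5}$$

Since $R(n)\ge1$, we have $\Psi_R(T,D)\ge2\sqrt{DT}$. As $D\ge1$, the right side of (5) is $O(k\,\Psi_R(T,D))$. ∎

## Appendix C: Omitted Details in Section 5

### C.1 A Hiding Lemma

Let $\mathcal B=\mathbb F_2^{d+5}\times\mathbb F_2^2$. For a linear map $W:\mathbb F_2^{d+5}\to\mathbb F_2^2$, let $\mathcal B_W=\{(v,Wv)\}$ be its graph. There are $4^{d+5}$ such maps, and each graph contains a quarter of $\mathcal B$.

Fix an IGL learner with a bounded number of episodes. Fix also $N$ disjoint sets of terminal state-action pairs, called *sites*. Let $P_0$ be the law of the interaction when the feedback at every site is uniform on $\mathcal B$. Let $P_j$ differ only at site $j$, where the feedback is uniform on $\mathcal B_W$ for a map $W$ drawn uniformly at the start. Let $Y$ be the total number of visits to sites.

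**Lemma C.1.** For any events $A_1,\dots,A_N$ determined by the learner's view,

$$\frac1N\sum_jP_j\big(A_j\cap\{Y\le Nd/8\}\big)\le\frac1N\sum_jP_0(A_j)+\frac5{32}.$$

*Proof.* Draw the feedback for site $j$ in advance. Under either law, its first $d$ vectors $v_1,\dots,v_d$ are independent and uniform. They are linearly dependent with probability at most $\sum_{i=0}^{d-1}2^{i-d-5}\le1/32$. When they are linearly independent, $Wv_1,\dots,Wv_d$ are independent and uniform. We can therefore couple $P_0$ and $P_j$ so that the first $d$ draws at site $j$ agree with probability at least $31/32$, and all randomness outside that site is shared.

Let $m=\lfloor Nd/8\rfloor$. Call a site *crowded* if it receives more than $d$ of the first $m$ visits to sites. Every run has at most $N/8$ crowded sites.

Suppose the coupling succeeds and $j$ is not crowded in the $P_0$ run. Then the two runs agree until the learner makes an $(m+1)$-th visit to a site, if it ever does. If $Y\le m$ in the $P_j$ run, they agree entirely. Hence

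$$P_j(A_j\cap\{Y\le m\})\le P_0(A_j)+\tfrac1{32}+P_0(j\text{ is crowded}).$$

Averaging over $j$ proves the lemma. ∎

### C.2 Proof of Theorem 5.1

Let $\Delta=1/(nKd)$ and $\varepsilon=\Delta/3$. There is one initial state, and there are three terminal states: *good*, *bad* and *clue*. At the good state, action 1 has reward 1 and all other actions have reward 0. At the bad state all rewards are 0. At these two states, $y=r$.

From the initial state, each of the actions $3,\dots,K$ leads to the clue state with probability $1/n$. Actions 1 and 2 lead to the good state with the probabilities given below. All remaining probability goes to the bad state.

- In environment $E_0$, actions 1 and 2 reach the good state with probabilities $1/2+\Delta$ and $1/2$. At the clue state all rewards are 0, and $y$ is uniform on $\mathcal B$.
- In environment $E_{j,W}$, for $j\in[K]$, these two probabilities are exchanged. At the clue state, action $j$ has mean reward 1 and every other action has mean reward $1/4$. The feedback there is uniform on $\mathcal B_W$ if $r=1$, and uniform on $\mathcal B\setminus\mathcal B_W$ if $r=0$.

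Assumptions 2.1 and 2.2 hold with $|\mathcal F|=K+1$ and $|\Phi|=4^{d+5}+1$. Condition (a) holds with $c=0$, $M=(K+3)/4$ and $\theta=0.9$, which give $\sigma=2.7(K-1)/(K+3)\ge1.35$.

The clue branch has value at most $1/4$. So the optimal first action is 1 in $E_0$ and 2 in every $E_{j,W}$, and every other first action loses at least $\Delta$.

*With rewards.* Take first action 3 for $9n$ episodes. Output first action 2 if any reward is seen, and first action 1 otherwise, followed in both cases by action 1. The error probability is at most $(1-\frac1{4n})^{9n}<1/8$.

*Without rewards.* Suppose a learner succeeds with probability at least $3/4$ in every environment, using $t\le nKd/64$ episodes. Let $A$ be the event that its output takes first action 2 with probability above $1/2$. Then $A$ has probability at most $1/4$ in $E_0$ and at least $3/4$ in every $E_{j,W}$.

Take the $K$ actions at the clue state as sites. In $E_{j,W}$, the feedback is uniform on $\mathcal B_W$ at site $j$ and uniform on $\mathcal B$ at every other site. Let $P_0$ combine the terminal states of $E_0$ with the dynamics of $E_{j,W}$. Coupling the transitions with those of $E_0$ gives

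$$P_0(A)\le\tfrac14+t\Delta\le\tfrac14+\tfrac1{64}.$$

In every environment $\mathbb EY\le t/n\le Kd/64$, so $P_j(Y>Kd/8)\le1/8$. Lemma C.1 now yields

$$\frac34\le\frac1K\sum_jP_j(A)\le\frac14+\frac1{64}+\frac5{32}+\frac18=\frac{35}{64},$$

a contradiction. ∎

### C.3 The Construction for Regret

**Lemma C.2.** For all integers $N\ge4$ and $d\ge1$ and all $\varepsilon\in(0,1/2]$, there is a class with $K=3$ and known dynamics such that:

1. conditions (a) and (b) hold with constant $\lambda$, and $\log(|\mathcal F||\Phi|)=O(d+\log N)$;
2. $C_H\le3(\varepsilon N+1)$ for the class of all policies;
3. one RL algorithm has regret at most $\varepsilon\min\{t,24N\log N\}$ at every time $t$;
4. every IGL learner has $\mathrm{Reg}\ge\frac1{32}\min\{Nd,\varepsilon T\}$ in some environment.

*Proof.* The first $H-1=\lceil\log_3N\rceil$ layers form a deterministic ternary tree. Label the state-action pairs of layer $H-1$ by indices in $[N]$, using every index. The terminal states are also $[N]$. If the learner chooses index $i$, then with probability $\varepsilon$ the terminal state is $i$. Otherwise it is uniform on $[N]$.

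Environments are indexed by $j\in[N]$ and a map $W$. Final actions 2 and 3 always have reward 0. Final action 1 has mean reward $7/8$ at state $j$ and $1/2$ elsewhere.

Let $\mathcal Y$ consist of $\mathcal B$ and a disjoint copy of $\mathcal B$. Put $\mathcal Z_j=\mathcal B_W$, and $\mathcal Z_s=\mathcal B$ for $s\ne j$. At state $s$, the feedback is uniform on $\mathcal Z_s$ if $r=0$, and uniform on $\mathcal Y\setminus\mathcal Z_s$ if $r=1$.

*Claims 1 and 2.* Assumptions 2.1 and 2.2 hold with $|\mathcal F|=N$ and $|\Phi|=N4^{d+5}$. Action 2 is a null action. Condition (a) holds with $M=7/8$, $\theta=1/2$ and $\sigma=17/14$. Each of the $3N$ terminal pairs has probability at most $\varepsilon+1/N$ under any policy.

For the remaining claims, let $T_j$ count the episodes with index $j$. Let site $s$ be $\{(s,2),(s,3)\}$. Choosing an index other than $j$ costs $3\varepsilon/8$, and visiting a site costs at least a further $1/2$. So in environment $(j,W)$,

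$$\mathrm{Reg}\ge\tfrac38\varepsilon\,\mathbb E[T-T_j]+\tfrac12\mathbb EY,\tag{6}$$

with equality if no site is ever visited.

*Claim 3.* The algorithm always plays final action 1. After $t$ episodes, it chooses an index that maximizes

$$U_t(s)=\sum_{i\le t}\mathbf 1\{s_{i,H}=s\}\big(r_i-\tfrac{11}{16}\big).$$

A wrong choice requires $U_t(j)\le0$, or $U_t(s)\ge0$ for some $s\ne j$.

On a visit to $s\ne j$, the increment $X$ of $U_t(s)$ has mean $-3/16$ and lies in an interval of length 1. Hoeffding's lemma gives $\mathbb Ee^{3X/4}\le e^{-9/128}\le15/16$. The same holds for the increment of $-U_t(j)$ on a visit to $j$.

Each state is visited with conditional probability at least $1/(2N)$ in every episode. By Markov's inequality, each of the $N$ bad events therefore has probability at most $e^{-t/(32N)}$. The expected number of wrong choices is at most

$$\sum_{t\ge0}\min\{1,Ne^{-t/(32N)}\}\le1+32N\log N+32N\le64N\log N.$$

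It is also at most the number of episodes. Each wrong choice costs $3\varepsilon/8$, and the claim follows.

*Claim 4.* Under final action 1, $\Pr[r=0\mid s]=|\mathcal Z_s|/|\mathcal Y|$ at every state. The feedback under this action is thus uniform on $\mathcal Y$ in every environment, and Lemma C.1 applies.

The events $A_j=\{T_j>T/2\}$ are disjoint. Hence

$$\frac1N\sum_jP_j(T_j>T/2,\ Y\le Nd/8)\le\frac14+\frac5{32}<\frac12.$$

In a uniformly random environment, with probability at least $1/2$, either $T_j\le T/2$ or $Y>Nd/8$. By (6), the average regret is at least $\frac12\min\{3\varepsilon T/16,\ Nd/16\}$. ∎

### C.4 Proof of Theorem 5.2

Let $n$ be the smallest positive integer with $dn^2\ge TR(n)$. Since $R(T)\le T$, we have $n\le T$. By this choice, $\Psi_R(T,d)\le2dn$.

We also have $TR(n)\ge dn^2/4$. For $n=1$ this follows from $T\ge d$. For $n\ge2$, minimality gives $TR(n)\ge TR(n-1)>d(n-1)^2$.

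Apply Lemma C.2 with $N=4n$ and $\varepsilon=R(n)/(24N\log N)$, which is at most $1/2$. For $t\le n$, the RL regret is at most $\varepsilon t\le tR(n)/n\le R(t)$. For $t\ge n$, it is at most $R(n)\le R(t)$.

Finally, $Nd=4dn$ and $\varepsilon T\ge dn/(384\log(4T))$. Every IGL learner therefore has regret $\Omega(dn/\log T)=\Omega(\Psi_R(T,d)/\log T)$ in some environment. ∎

### C.5 Proof of Theorem 5.3

Apply Lemma C.2 with $N=\lceil\sqrt{CT/d}\rceil$ and $\varepsilon=C/(6N)$. Then $C\le N\le2\sqrt{CT/d}\le2T$, so $\varepsilon\le1/6$. We get $C_H\le C/2+3\le C$, and the RL regret is at most $4C\log N$. Moreover $\min\{Nd,\varepsilon T\}\ge\sqrt{CdT}/12$, which gives the lower bound. ∎

## Appendix D: Omitted Details in Section 6

### D.1 Concentration

We use three standard inequalities. For any $x>0$, each holds for all initial segments simultaneously with probability at least $1-e^{-x}$.

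If $X_i\in[0,1]$ are adapted with conditional means $m_i$, then

$$\sum X_i\le2\sum m_i+x,\tag{7}$$

$$\sum m_i\le2\sum X_i+2x.\tag{8}$$

If $\psi_i$ is predictable, and $\xi_i$ is conditionally centered and conditionally supported in an interval of length 1, then

$$\sum\psi_i\xi_i\le\tfrac14\sum\psi_i^2+\tfrac x2.\tag{9}$$

These follow from Ville's inequality and the conditional bounds $\mathbb Ee^{X_i}\le e^{2m_i}$, $\mathbb Ee^{-X_i}\le e^{-m_i/2}$ and $\mathbb Ee^{2\psi_i\xi_i}\le e^{\psi_i^2/2}$.

Write $\ell_t^\star=\ell^\star(s_{t,H},y_t)$, and define the noise and the decoding error by

$$\xi_t=o_t\big(\ell_t^\star-f^\star(u_t)\big),\qquad\zeta_t=o_t|\hat r_t-\ell_t^\star|.$$

Given the past, $u_t$ and $o_t$, the variable $\xi_t$ is centered and lies in an interval of length 1. The functions $\nu_t$, $f_t$, $\hat f_t$ and $w_t$ are fixed before episode $t$. Also, $\Pr[o_t=1\mid\text{past},u_t]\ge1/2$.

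Apply Lemma 3.2 with $q_t=w_t(u_t)/2$. By Markov's inequality, $\sum_tw_t(u_t)e_t(u_t)\le2\Lambda$ except with probability $|\mathcal G|e^{-\iota}\le1/(10T)$. Given the past and $u_t$, the mean of $\zeta_t$ is at most $e_t(u_t)$. So (7) with $x=\iota$ gives

$$\sum_tw_t(u_t)\zeta_t\le5\Lambda,\qquad\text{and hence}\qquad\sum_t\zeta_t\le5\Lambda/\mu=5\sqrt{\Lambda T}.\tag{10}$$

Counting this use of (7), Appendices D.1–D.3 invoke $3|\mathcal F|+3$ further concentration inequalities. Each fails with probability at most $e^{-\iota}$. The total failure probability is therefore below $1/T$. The common event in Lemmas 6.1 and 6.2 is that all these inequalities hold.

### D.2 Proof of Lemma 6.1

Let $X_t=o_t\chi_t(f^\star)(\hat r_t-\hat f_t(u_t))\in[-1,1]$. By (2),

$$1\ge p_{T+1}(f^\star)=\frac1{|\mathcal F|}\prod_t(1+\mu X_t).$$

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\sum_tX_t\le\frac{\log|\mathcal F|}\mu+\mu T\le2\sqrt{\Lambda T}.$$

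We have $\chi_t(f^\star)(f^\star(u_t)-\hat f_t(u_t))=|f^\star(u_t)-\hat f_t(u_t)|$, including in the case of a tie. Hence

$$X_t\ge o_t|f^\star(u_t)-\hat f_t(u_t)|+\chi_t(f^\star)\xi_t-\zeta_t.$$

The Azuma–Hoeffding inequality gives $-\sum_t\chi_t(f^\star)\xi_t\le\sqrt{T\iota/2}\le\sqrt{\Lambda T}$. Together with (10), this shows

$$\sum_to_t|f^\star(u_t)-\hat f_t(u_t)|\le8\sqrt{\Lambda T}.$$

Given the past, the $t$-th term has mean at least $\frac12\mathbb E_{\nu_t}|f^\star-\hat f_t|$. By (8) and $2\iota\le\sqrt{\Lambda T}$,

$$\tfrac12\sum_t\mathbb E_{\nu_t}|f^\star-\hat f_t|\le17\sqrt{\Lambda T}.\qquad∎$$

### D.3 Proof of Lemma 6.2

Fix $f\in\mathcal F$ and write $\psi_i=\psi_i(f,f^\star)=-\psi_i(f^\star,f)$. Apply (9) to $\psi_i$ and to $-\psi_i$. Since $|\psi_i|\le w_i(u_i)$, (10) then gives, for every $t$,

$$\Big|\sum_{i<t}\psi_i\big(f^\star(u_i)-\hat r_i\big)\Big|\le\Big|\sum_{i<t}\psi_i\xi_i\Big|+\sum_{i<t}w_i(u_i)\zeta_i\le\tfrac14\sum_{i<t}\psi_i^2+6\Lambda.\tag{11}$$

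Thus $f^\star$ passes the test in (3) against $f$. As $f$ was arbitrary, $f^\star\in\mathcal F_t$.

Now let $f\in\mathcal F_t$. By the definition of the projection, $\psi_i^2\le\psi_i(f(u_i)-f^\star(u_i))$. The test of $f$ against $f^\star$ and (11) give

$$\sum_{i<t}\psi_i^2\le\sum_{i<t}\psi_i\big(f(u_i)-\hat r_i\big)+\sum_{i<t}\psi_i\big(\hat r_i-f^\star(u_i)\big)\le\tfrac12\sum_{i<t}\psi_i^2+12\Lambda.$$

So $\sum_{i<t}\psi_i^2\le24\Lambda$.

Given the past, $\psi_i^2$ has mean at least $\frac12\mathbb E_{\nu_i}[\min\{w_i,|f-f^\star|\}^2]$. By (8), applied for each $f\in\mathcal F$, these means sum to at most $48\Lambda+2\iota\le50\Lambda$. ∎

### D.4 Proof of Lemma 6.3

The idea is to treat the truncation level as an extra coordinate $v\in(0,1)$. Let $\bar\nu(u)=\max_t\nu_t(u)$, and discard the points where it vanishes. Define

$$b_t(u,v)=\nu_t(u)\mathbf 1\{v<w_t(u)\},\qquad Z_t=\sum_{i<t}b_i,\qquad I_t(u,v)=\mathbf 1\{v<\Delta_t(u)\}.$$

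The quantity to be bounded is $\sum_t\sum_u\int_0^1b_tI_t\,dv$. The hypothesis says that

$$\sum_u\int_0^12v\,Z_tI_t\,dv\le B\qquad\text{for all }t.\tag{12}$$

We split the triples $(t,u,v)$ into three parts.

*Triples with $v<1/T$.* These contribute at most 1.

*Triples with $v\ge1/T$ and $Z_t(u,v)<\bar\nu(u)$.* For fixed $(u,v)$, the corresponding $b_t$ sum to at most $2\bar\nu(u)$. This part contributes at most $\min\{2C,T\}\le\sqrt{2CT}$.

*The remaining triples.* Here $b_t\le\bar\nu\le Z_t$. Using $x\le2\log(1+x)$ on $[0,1]$ and $Z_{T+1}\le T\bar\nu$, we get for fixed $(u,v)$

$$\sum_{t:\,Z_t\ge\bar\nu}\frac{b_t^2}{Z_t}\le2\bar\nu\sum_{t:\,Z_t\ge\bar\nu}\log\frac{Z_{t+1}}{Z_t}\le2\bar\nu\log T.$$

By the Cauchy–Schwarz inequality and (12), this part contributes at most

$$\Big(\sum_u\int_{1/T}^1\frac{2\bar\nu(u)\log T}{2v}\,dv\Big)^{1/2}\Big(\sum_t\sum_u\int_0^12vZ_tI_t\,dv\Big)^{1/2}\le\sqrt{CBT}\log T.$$

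Since $C$, $B$ and $\log T$ are all at least 1, the three parts sum to at most $4\sqrt{CBT}\log T$. ∎

### D.5 Proof of Theorem 6.4

Let $\Delta_t=|f_t-f^\star|$. A probe costs at most 1. Given the past, the expected regret of episode $t$ is therefore at most

$$\big(V^\star-\mathbb E_{\nu_t}f_t\big)+\mathbb E_{\nu_t}\Delta_t+\tfrac12\mathbb E_{\nu_t}w_t.\tag{13}$$

At every $u$, the numbers $\Delta_t$ and $|f_t-\hat f_t|$ differ by at most $|\hat f_t-f^\star|$. The smaller of the two is at most $\min\{w_t,\Delta_t\}$. So both are at most

$$\kappa_t:=\min\{w_t,\Delta_t\}+|\hat f_t-f^\star|.$$

In particular, $\Delta_t\le\kappa_t$ and $w_t\le\mu+\kappa_t$. The same quantity thus controls the estimation error and the cost of probing.

On the common event, Lemma 6.2 verifies the hypothesis of Lemma 6.3 with $B=100\Lambda$ and $C=C_H$. Together with Lemma 6.1, this gives

$$\sum_t\mathbb E_{\nu_t}\kappa_t\le40\sqrt{C_H\Lambda T}\log T+34\sqrt{\Lambda T}.$$

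Lemma 6.2 also gives $f^\star\in\mathcal F_t$ for all $t$, so the planner's guarantee applies. The two failure events add at most 2 to the expected regret. Summing (13),

$$\mathrm{Reg}\le R_{\rm plan}+60\sqrt{C_H\Lambda T}\log T+52\sqrt{\Lambda T}+2.$$

Finally, $\Lambda=O(\Gamma\log(T|\mathcal F||\Phi|))$. ∎

### D.6 Proof of Corollary 6.5

We check that GOLF, with its last layer restricted to $\mathcal F_t$, is an optimistic planner. Let $\beta=\log(4HT^2|\mathcal Q|)$. For $h<H$, define

$$\mathcal L_{t,h}(Q',Q)=\sum_{i<t}\Big(Q'(s_{i,h},a_{i,h})-\max_aQ(s_{i,h+1},a)\Big)^2.$$

Call $(Q_1,\dots,Q_H)\in\mathcal Q$ *feasible* if $Q_H\in\mathcal F_t$ and, for all $h<H$,

$$\mathcal L_{t,h}(Q_h,Q_{h+1})\le\min_{Q'\in\mathcal Q_h}\mathcal L_{t,h}(Q',Q_{h+1})+\beta+2.$$

Backward minimization shows that a feasible tuple exists. The planner picks a feasible $Q^t$ maximizing $\sum_{i<t}\max_aQ_1(s_{i,1},a)$. It returns $f_t=Q_H^t$ and the greedy policy $\pi_t$. Probes alter only the final action, so they do not affect the transitions used here.

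*Concentration.* Fix $h<H$ and $(Q',Q)\in\mathcal Q_h\times\mathcal Q_{h+1}$. Put $\delta=Q'-\mathcal TQ$ and $\delta_i=\delta(s_{i,h},a_{i,h})$. Expanding the squares and applying (9), and separately applying (8), we get for all $t$

$$
\mathcal L_{t,h}(Q',Q)-\mathcal L_{t,h}(\mathcal TQ,Q)\ge\tfrac12\sum_{i<t}\delta_i^2-\beta,\qquad
\sum_{i<t}\mathbb E_{\nu_h^{\pi_i}}\delta^2\le2\sum_{i<t}\delta_i^2+2\beta.\tag{14}
$$

By Hoeffding's inequality, for all $t\ge2$ and $Q_1\in\mathcal Q_1$, the empirical mean of $\max_aQ_1(s_1,a)$ is within $\sqrt{\beta/(2(t-1))}$ of its expectation. All these statements hold together except with probability $(2H+2T)|\mathcal Q|e^{-\beta}\le1/T$.

*Optimism.* Let $\bar{\mathcal T}Q\in\mathcal Q_h$ be the approximation of $\mathcal TQ$ given by completeness. Then

$$|\mathcal L_{t,h}(\bar{\mathcal T}Q,Q)-\mathcal L_{t,h}(\mathcal TQ,Q)|\le2.\tag{15}$$

Define $\bar Q_H=f^\star$ and $\bar Q_h=\bar{\mathcal T}\bar Q_{h+1}$. By (14) and (15), $\bar Q$ is feasible whenever $f^\star\in\mathcal F_t$. It is uniformly within $H/T$ of the optimal action-value function. So for $t\ge2$,

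$$V^\star\le\mathbb E_{s_1}\max_aQ_1^t(s_1,a)+\frac HT+\sqrt{\frac{2\beta}{t-1}}.\tag{16}$$

*Bellman errors.* Let $\delta_{t,h}=Q_h^t-\mathcal TQ_{h+1}^t$. By feasibility and (15), the loss of $Q_h^t$ exceeds that of $\mathcal TQ_{h+1}^t$ by at most $\beta+4$. Then (14) gives

$$\sum_{i<t}\mathbb E_{\nu_h^{\pi_i}}\delta_{t,h}^2\le10\beta+16\le26\beta.$$

Lemma 6.3 with $w_t\equiv1$ yields

$$\sum_t\mathbb E_{\nu_h^{\pi_t}}|\delta_{t,h}|\le4\sqrt{26\,C_h\beta T}\log T.$$

Since $\pi_t$ is greedy for $Q^t$, telescoping gives

$$\mathbb E_{s_1}\max_aQ_1^t(s_1,a)-\mathbb E_{\nu_t}f_t=\sum_{h<H}\mathbb E_{\nu_h^{\pi_t}}\delta_{t,h}.$$

Combining this with (16) and summing over $t$ shows that the planner has bound $R_{\rm plan}=O(H\sqrt{C_{\rm cov}\beta T}\log T)$. Theorem 6.4 completes the proof. ∎
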